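# Network Connectivity Optimization: Short Proofs of the Fundamental Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network connectivity optimization (NETCOP) asks which $k$ nodes or edges should be deleted to destroy the largest weight of designated subgraphs. Chen, Peng, Ying and Tong established two limits for this problem when the designated subgraphs are part of the input. It is NP-hard, and the reduction in connectivity cannot be approximated better than $1-1/e$ unless $NP\subseteq DTIME(n^{O(\log\log n)})$. Their proof of the first limit uses a separate network for each deletion operation. Their proof of the second cites the tight inapproximability of maximum coverage. We give simpler proofs of both. First, one network handles both operations and gives NP-hardness from Vertex Cover. Second, assuming only $P\ne NP$, we derive the $1-1/e$ threshold directly from the basic PCP theorem. The argument is a variance bound followed by a product inequality, with no parallel repetition theorem, expander or regularity assumption.

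## CCS CONCEPTS

• **Theory of computation → Problems, reductions and completeness**

## 1 INTRODUCTION

Containing an epidemic and finding the weak points of a power grid both require choosing a few nodes or edges whose loss matters most. NETCOP models such tasks by measuring connectivity as a weighted count of subgraphs. The greedy algorithm achieves a $1-1/e$ fraction of the best possible reduction [4], and Chen et al. [5] showed that neither an exact solution nor a better ratio should be expected in polynomial time.

Their proofs leave two things to simplify. First, the hardness proof treats nodes and edges separately. Second, and more seriously, the constant $1-1/e$ is imported from maximum coverage [14]. Behind that citation is Feige's theorem [10], which combines the PCP theorem, a bounded-occurrence form of 3SAT, Raz's parallel repetition theorem [20], a multi-prover protocol and a partition gadget. Later work shortens individual links of this chain (Section 5).

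In this paper, we replace the whole chain after the PCP theorem by one direct reduction. The contributions are as follows.

- *One Network for Both Operations.* A single construction proves NP-hardness for node deletion and for edge deletion. This part is elementary, and the saving over [5] is modest.
- *A Direct Proof of the Threshold.* Starting from 3SAT with an unspecified constant gap, we prove that no ratio $1-1/e+\varepsilon$ is achievable unless $P=NP$. The whole analysis is in Lemmas 3 and 4.

Both results concern the general problem, where the connectivity function is part of the input, as in the proofs of [5]. The contribution is the proof: the threshold under $P\neq NP$ also follows from [10].

## 2 PROBLEM DEFINITION

In this section, we define the problem and state the two results that we cite without proof. Table 1 collects the notation.

**Table 1: Main Symbols.**

| Symbol | Meaning |
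|---|---|
| $C(G)$ | connectivity of network $G$ |
| $\mathcal S_\pi$ | the set of valid subgraphs |
| $I(\mathcal X)$ | connectivity lost by deleting $\mathcal X$ |
| $k$ | the budget |
| $\varphi,\ m$ | a 3CNF formula and its number of clauses |
| $u,\ a,\ v$ | an array of clauses, an answer, a probe |
| $a[v]$ | the bits that probe $v$ reads from answer $a$ |

### 2.1 Network Connectivity Optimization

A non-negative function $f$ on subgraphs defines the connectivity $C(G)=\sum_{\pi\subseteq G}f(\pi)$. A subgraph $\pi$ is *valid* if $f(\pi)>0$. An *element* is a node or an edge, according to the operation, and deleting it destroys the subgraphs that contain it. The valid subgraphs are *non-independent* if some two of them share an element.

**Problem 1. NETCOP [5]**

**Given:** *a network $G$; the valid subgraphs $\mathcal S_\pi$ with their values under $f$; the operation (node or edge deletion); and a budget $1<k<\min\{|\mathcal S_\pi|,K\}$, where $K$ counts the elements that lie in valid subgraphs.*

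**Output:** *$k$ elements $\mathcal X$ that maximize $I(\mathcal X)=C(G)-C(G\setminus\mathcal X)$.*

Approximation ratios refer to $I(\mathcal X)$. As in [5], we pass through a problem on sets.

**Problem 2. MaxHit**

**Given:** *a list $\mathcal B_1,\dots,\mathcal B_R$ of nonempty subsets of a finite set $\mathcal U$, with repetitions allowed, and a budget $k$.*

**Output:** *at most $k$ points of $\mathcal U$ that meet as many entries of the list as possible.*

### 2.2 Cited Results

Theorem 1 uses only that Vertex Cover is NP-hard [12]. Theorem 2 uses only the following. Call a formula *$\delta$-far* if every assignment violates at least a $\delta$ fraction of its clauses.

**PCP Theorem [1, 2].** *There is a constant $\delta\in(0,1)$ such that it is NP-hard to distinguish satisfiable from $\delta$-far 3CNF formulas with three distinct variables in each clause.*

## 3 FUNDAMENTAL LIMITS

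In this section, we explain what has to be proved and then state the two limits.

### 3.1 Theoretic Challenges

Translating between sets and networks is easy (Lemma 6 in the Appendix). The difficulty is to turn the unspecified gap $\delta$ into the exact constant $1/e$, and Section 4 does this in full.

Some PCP ingredient is unavoidable in a gap reduction to MaxHit, because such a reduction is itself a two-query PCP over a polynomial-size alphabet. The proof lists $k$ points and, for each set, the index of a listed point that meets it. The verifier checks one random set.

### 3.2 Fundamental Limit #1: NP-Hardness

**Theorem 1. NP-Hardness of NETCOP.** *For either operation, Problem 1 with non-independent valid subgraphs is NP-hard, even if $f$ takes only the values 0 and 1 and all valid subgraphs are trees.*

*Proof.* See Appendix. □

### 3.3 Fundamental Limit #2: Approximability

**Theorem 2. Approximability of NETCOP.** *For either operation, Problem 1 has a polynomial-time $(1-1/e)$-approximation. Unless $P=NP$, it has no polynomial-time $(1-1/e+\varepsilon)$-approximation for any fixed $\varepsilon>0$, even on the instances of Theorem 1.*

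*Proof.* The first claim is the classical greedy bound [4, 19]. If the current solution is $\Delta$ below the optimum, one of the $k$ optimal elements gains at least $\Delta/k$. After $k$ greedy steps, the deficit is therefore at most a $(1-1/k)^k\le 1/e$ fraction of the optimum.

For the second claim, suppose the ratio $1-1/e+\varepsilon$ is achievable. By Lemma 6 it is also achievable for MaxHit. Section 4 turns a formula $\varphi$ into a list of $R$ sets in polynomial time (Lemma 5). By Lemma 4, the algorithm meets at least $(1-1/e+\varepsilon)R$ of them if $\varphi$ is satisfiable, and fewer if $\varphi$ is $\delta$-far. The PCP theorem then gives $P=NP$. □

Since $P=NP$ implies $NP\subseteq DTIME(n^{O(\log\log n)})$, this contains Theorem 2 of [5].

## 4 REDUCTION AND ANALYSIS

In this section, we construct the MaxHit instance and analyze its effectiveness and efficiency.

### 4.1 The Proposed Reduction

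Given $\varepsilon>0$, put $L=\lceil4/\varepsilon\rceil$ and $\gamma=\delta^2/9$. Choose $s$ with $(1-\gamma)^s\le 1/(2L^4)$, and put $w=4sL^4$. None of these constants depends on $\varphi$.

**Points.** An *array* $u$ has $s$ rows and $w$ columns, with a clause of $\varphi$ in each cell. An *answer* $a$ for $u$ gives each cell one of the seven assignments that satisfy its clause. Different cells need not be consistent. Let $\mathcal U$ be the set of pairs $(u,a)$, and let $k=m^{sw}$ be the number of arrays.

**Probes.** Draw a uniform array $u$. Independently for each row $r$, draw a uniform column $j_r$ and a uniform position $\ell_r\in\{1,2,3\}$. Let $x_r$ be the $\ell_r$-th variable of the clause in cell $(r,j_r)$. The *probe* is $v=(v_1,\dots,v_s)$, where $v_r=(j_r,x_r)$. For an answer $a$, let $a[v]\in\{0,1\}^s$ list the values that $a$ gives to $x_r$ in cell $(r,j_r)$, for $r=1,\dots,s$.

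**Sets.** Draw a probe $v$. Then, independently for each $b\in\{0,1\}^s$, draw an array $u_b$ from the conditional law of $u$ given $v$. Put

$$\mathcal B=\bigcup_{b\in\{0,1\}^s}\{(u_b,a)\in\mathcal U:\ a[v]=b\}.$$

This set is nonempty, because a clause can be satisfied with either value of any one of its variables.

Let $N$ be the number of outcomes $\omega=(v,(u_b)_b)$ of positive probability. The instance lists the set of each outcome $\lceil LN\Pr[\omega]\rceil$ times.

The idea is as follows. A satisfying assignment concentrates all its answers on one string $b$, and so meets $\mathcal B$ with certainty. For a $\delta$-far formula, the answers are spread over many strings. Meeting $\mathcal B$ is then a union of independent rare events whose probabilities sum to at most 1 on average.

### 4.2 Proof and Analysis

#### 4.2.1 Unpredictability

A *strategy* $A$ chooses one answer $A(u)$ for each array $u$.

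**Lemma 3. Unpredictability of Answers.** *If $\varphi$ is $\delta$-far, then every strategy $A$ satisfies*

$$\mathbb E\,\max_b\Pr\big[A(u)[v]=b\mid v\big]\le 1/L^2 .$$

*Proof.* Write $\beta=A(u)[v]$ and

$$\Phi_r=\mathbb E\sum_{b\in\{0,1\}^r}\Pr[\beta_{\le r}=b\mid v_{\le r}]^2,\qquad \Phi_0=1.$$

We show that

$$\Phi_r\le(1-\gamma)\Phi_{r-1}+2/w.\tag{1}$$

This gives $\Phi_s\le(1-\gamma)^s+2s/w\le L^{-4}$. The lemma follows, since the expectation in its statement is at most $\sqrt{\Phi_s}$ by Jensen's inequality.

Fix $r$ and $b\in\{0,1\}^{r-1}$, and condition throughout on a value of $v_{<r}$. Let $c_1,\dots,c_w$ be the clauses in row $r$, and abbreviate $(j_r,\ell_r,x_r)$ to $(j,\ell,x)$. The conditioning involves only earlier rows. Hence the $c_i$ are still independent and uniform, and $(j,\ell)$ is still uniform and independent of $u$. The event $F=\{\beta_{<r}=b\}$ is now determined by $u$. Put

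$$p=\Pr[F],\qquad g_z=\Pr[F,\ \beta_r=z\mid j,x]\quad(z=0,1).$$

It suffices to prove

$$\mathbb E[g_0^2+g_1^2]\le(1-\gamma)p^2+2p/w,\tag{2}$$

because summing (2) over $b$, where $\sum_b p=1$, and averaging over $v_{<r}$ gives (1).

*Step 1: one random cell says little about $F$.* Let $h_i=\Pr[F\mid c_i]$ and $Z=\sum_i(h_i-p)$. The summands are independent with mean zero, so

$$\mathbb E Z^2=\sum_i\operatorname{Var}h_i=\mathbb E[Z\,\mathbf 1_F]\le\sqrt{p\,\mathbb EZ^2}.$$

Thus $\sum_i\operatorname{Var}h_i\le p$. The variable $h=h_j=\Pr[F\mid j,\ell,c_j]$ therefore has mean $p$ and variance at most $p/w$. Since $g_0+g_1=\mathbb E[h\mid j,x]$,

$$\mathbb E(g_0+g_1)^2\le p^2+p/w.\tag{3}$$

*Step 2: the next bit splits $F$.* For each column $i$, define an assignment $\sigma_i$ to the variables of $\varphi$ by letting $\sigma_i(y)$ be a value $z$ that maximizes $g_z$ at $(j,x)=(i,y)$. Then

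$$\mu:=\mathbb E\min(g_0,g_1)=\Pr[F,\ \beta_r\ne\sigma_j(x)].$$

Let $W$ be the event that $\sigma_j$ violates $c_j$. Since $\varphi$ is $\delta$-far, $\Pr[W]\ge\delta$. On $W$, the answer in cell $(r,j)$ satisfies $c_j$, so it differs from $\sigma_j$ in at least one of the three positions. The position $\ell$ is independent of $(u,j)$, which determines $F$, $W$ and that answer. Therefore

$$3\mu\ \ge\ \Pr[F\cap W]\ =\ \mathbb E[h\,\mathbf 1_W]\ \ge\ \delta p-\mathbb E|h-p|\ \ge\ \delta p-\sqrt{p/w}.$$

It follows that $\delta^2p^2\le18\mu^2+2p/w$, and so

$$\mathbb E[2g_0g_1]\ \ge\ 2\mu^2\ \ge\ \gamma p^2-p/w.\tag{4}$$

Subtracting (4) from (3) gives (2). □

#### 4.2.2 Effectiveness

**Lemma 4. Effectiveness of the Reduction.** *If $\varphi$ is satisfiable, some $k$ points meet every listed set. If $\varphi$ is $\delta$-far, any $k$ or fewer points meet less than a $1-1/e+\varepsilon$ fraction of the list.*

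*Proof.* If $\sigma$ satisfies $\varphi$, answer every array according to $\sigma$. The resulting $k$ points always meet $\mathcal B$, through the string $b=(\sigma(x_1),\dots,\sigma(x_s))$.

Now let $\varphi$ be $\delta$-far, and let $\mathcal X\subseteq\mathcal U$ have at most $k$ points. Put $\mathcal X_u=\{a:(u,a)\in\mathcal X\}$, so that $\mathbb E|\mathcal X_u|\le1$. For each probe $v$, define

$$p_b=\Pr[\text{some }a\in\mathcal X_u\text{ has }a[v]=b\mid v],\qquad \lambda=\sum_bp_b,\qquad\eta=\max_bp_b.$$

Each answer accounts for one string $b$, so $\lambda\le\mathbb E[\,|\mathcal X_u|\mid v]$ and $\mathbb E\lambda\le1$.

To bound $\eta$, choose strategies $A_1,\dots,A_L$ with $\mathcal X_u\subseteq\{A_1(u),\dots,A_L(u)\}$ whenever $|\mathcal X_u|\le L$. A union bound, Markov's inequality and Lemma 3 give

$$\mathbb E\eta\le\Pr[\,|\mathcal X_u|>L]+\sum_{i=1}^L\mathbb E\max_b\Pr[A_i(u)[v]=b\mid v]\le 2/L.$$

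Given $v$, the arrays $u_b$ are independent, so $\mathcal X$ misses $\mathcal B$ with probability $\prod_b(1-p_b)$. Order the strings $b$, and replace the factors $e^{-p_b}$ of $e^{-\lambda}$ by $1-p_b$ one at a time. Since $0\le e^{-t}-(1-t)\le t^2$ on $[0,1]$,

$$e^{-\lambda}-\prod_b(1-p_b)\ \le\ \sum_bp_b^2\prod_{b'<b}(1-p_{b'})\ \le\ \eta\sum_bp_b\prod_{b'<b}(1-p_{b'})\ \le\ \eta .$$

The last sum telescopes to $1-\prod_b(1-p_b)$, which is at most 1. By Jensen's inequality,

$$\Pr[\mathcal X\cap\mathcal B=\emptyset]\ \ge\ e^{-\mathbb E\lambda}-\mathbb E\eta\ \ge\ 1/e-2/L.$$

The list has at least $LN$ entries, and $\mathcal X$ meets at most $LN\Pr[\mathcal X\cap\mathcal B\ne\emptyset]+N$ of them. The fraction met is thus at most $1-1/e+3/L<1-1/e+\varepsilon$. □

#### 4.2.3 Efficiency

**Lemma 5. Complexity of the Reduction.** *For fixed $\varepsilon$, the instance can be built deterministically in polynomial time.*

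*Proof.* We have $|\mathcal U|=(7m)^{sw}$ and $N\le(3mw)^sk^{2^s}$, and the list has at most $(L+1)N$ entries. Enumerating the $k(3w)^s$ equally likely choices of array, columns and positions gives the joint law of $(u,v)$. Each $\Pr[\omega]=\Pr[v]\prod_b\Pr[u_b\mid v]$ can then be computed exactly. □

## 5 RELATED WORK

We group earlier work into three lines: (a) connectivity optimization, (b) hardness of coverage, and (c) gap amplification.

**Connectivity Optimization.** The family of measures comes from [4]. The two limits and the route through MaxHit come from [5], whose journal version is [6]. Chen et al. [5] also observe that vertex cover is a special case of node deletion. Li and Yu [16] treat the fixed measure of triangle count. Our theorems, like the proofs in [5], do not assert hardness for each fixed measure.

**Hardness of Coverage.** The threshold is due to Feige [10], and Khuller et al. [14] give the version cited in [5]. Cohen-Addad et al. [7] and Manurangsi [17] present the reduction from Label Cover with small soundness and regularity conditions. Dorfman et al. [9] drop bounded occurrence but retain Raz's theorem. Our random set $\mathcal B$ is Feige's partition gadget, written as a sampling procedure so that degrees play no role. Discarding arrays with many answers is also standard, and appears recently in [13]. The product inequality in Lemma 4 is a Poisson approximation in the style of Le Cam [15].

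**Gap Amplification.** The closest work to Lemma 3 is that of Feige and Kilian [11]. Hiding the tested questions among decoys, and tracking how predictable the answers are, are their ideas. Moshkovitz's fortification [18], corrected in [3] and in her revised version, also leads to a round-by-round bound with an additive error. It uses extractors or expanders on a bi-regular game. Dinur and Steurer [8] work with the collision probability, here $\Phi_r$. Their short proof of Label Cover hardness first requires an expanding game.

The shortest earlier route we know combines [8] or [18] with a reduction such as [7]. The present proof needs neither their graph preprocessing nor a general theorem about games. Independence of the columns gives (3), a majority assignment gives (4), and the result enters the gadget directly.

## 6 CONCLUSIONS

We have reproved both limits of NETCOP, with the valid subgraphs given as input, for node deletion and edge deletion. NP-hardness follows from Vertex Cover through one network. The optimality of $1-1/e$, unless $P=NP$, follows from the basic PCP theorem through two elementary lemmas. The reduction is polynomial for each fixed $\varepsilon$, and we have not tried to optimize its exponent.

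## 7 APPENDIX: PROOF OF THEOREM 1

*Proof.* Vertex Cover asks whether $k$ points can meet all edges of a graph, so it is a special case of MaxHit. Apply Lemma 6 with $\alpha=1$. □

**Lemma 6. From Sets to Networks.** *Fix either operation and $\alpha\in(0,1]$. A polynomial-time $\alpha$-approximation for the NETCOP instances of Theorem 1 yields one for MaxHit.*

*Proof.* Discard the points that lie in no set. If $k\le1$, or $k\ge\min\{R,|\mathcal U|\}$, or the sets are pairwise disjoint, MaxHit is solved directly. Assume none of these holds.

Create an edge $yy'$ for each point $y\in\mathcal U$, where $y'$ is a new leaf. For each $\mathcal B_i$, create a node $z_i$ adjacent to all $y\in\mathcal B_i$. Let $\pi_i$ be the tree formed by the edges $z_iy$ and $yy'$ for $y\in\mathcal B_i$. Set $f=1$ on these $R$ distinct trees and $f=0$ elsewhere. Some two of the trees share an edge, and $1<k<\min\{|\mathcal S_\pi|,K\}$, so the instance is of the required kind.

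Deleting $y$, $y'$ or $yy'$ destroys exactly the trees $\pi_i$ with $y\in\mathcal B_i$. Deleting $z_i$ or an edge at $z_i$ destroys only $\pi_i$, so any point of $\mathcal B_i$ does at least as well. Hence, under either operation, the two optima are equal, and any $k$ deleted elements give at most $k$ points of at least the same value. □
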